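\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\title{Stabilizing Ramsey--Cass--Koopmans:\\
A Short Proof of the Patsuk--Berry Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patsuk and Berry showed that, when the discount rate is at least the rate of population
growth, a Central Bank with a concave objective can stabilize the Ramsey--Cass--Koopmans
economy exactly when a certain quantity $D$ is positive. We give a short, self-contained
proof. With the Bank's shadow price as a coordinate, both directions come down to the
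value of the characteristic polynomial at one point. Necessity takes a row operation,
and sufficiency takes polynomial division.
\end{abstract}

\section{Introduction}

The growth model of Frank Ramsey~\cite{Ramsey1928}, in the form given to it in 1965 by
David Cass~\cite{Cass1965} and Tjalling Koopmans~\cite{Koopmans1965}, has a saddle for
its steady state. A household that obeys its Euler equation, but starts from a slightly
wrong level of consumption, is eventually carried away. Sergey Patsuk and Tyrus
Berry~\cite{PatsukBerry2026} recently added a Central Bank, which moves the return on
capital according to first-order conditions of its own. Their main theorem
\cite[Theorem~5.5]{PatsukBerry2026} concerns a discount rate $\rho$ at least as large as
the population growth rate $n$. It says that some concave objective for the Bank makes the
steady state locally asymptotically stable if and only if $D>0$, where $D$ is a number
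that does not depend on the Bank.

Here, we prove this theorem by evaluating the characteristic polynomial $P$ of the
linearized system at a single point $z>0$, which is the same for every objective.
Stability requires $P(z)\geq z^3$. When $D\leq0$, concavity forces $P(z)<z^3$. When $D>0$,
every real monic cubic that is positive at $z$ comes from a concave objective. The
argument needs no law of motion for the Bank's instrument, no formulas for the
coefficients of $P$, and no Routh--Hurwitz criterion. The only stability result it quotes
is the principle of linearized stability.

\section{Background and Intuition}

The ingredients are classical. Kurz (1968)~\cite{Kurz1968} studied discounted optimal
growth in terms of capital stocks and their shadow prices, where the eigenvalues of a
single optimizer come in pairs that sum to the discount rate. The same structure appears
in a $2\times2$ block of our Jacobian. In control theory, feedback does not move the zeros
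of a system, and so a zero in the right half-plane limits what a controller can achieve.
Youla, Bongiorno and Lu (1974)~\cite{YoulaBongiornoLu1974} evaluated at the real such
zeros to decide when a stable controller can stabilize a system, and Hoagg and Bernstein
(2007)~\cite{HoaggBernstein2007} give a survey of these zeros. We borrow this device: our
point $z$ is the zero of the response of consumption to the Bank's instrument. More
recently, Okano~\cite{Okano} has factored the characteristic determinant of discrete-time
open-loop policy games in order to count stable roots. That work is related in spirit, but
it addresses a different question and we do not use it.

\subsection{On the Original Proof}

The only earlier proof we know is that of Patsuk and Berry
(2026)~\cite{PatsukBerry2026}. They eliminate the shadow price to obtain a differential
equation for the instrument (their Corollary~4.5), linearize it (Proposition~4.11), and
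compute the three characteristic coefficients for use in the Routh--Hurwitz criterion
(Proposition~4.12). They next invert the map from the last row of the Jacobian to these
coefficients, and determine which rows concavity allows (Lemma~5.1). Necessity then
follows from separate arguments for $D=0$ and $D<0$, and sufficiency from sending a
parameter to infinity. Their Theorem~8.6 gives a second proof of sufficiency, also through
Lemma~5.1, and shows that every stable spectrum occurs.

We keep their parameters for the objective and their idea of prescribing the
characteristic polynomial. Our bound on a quadratic in the parameter $A$ has its
counterpart in their Lemma~5.1. Moreover, our identity \eqref{eq:key} can be recovered by
rearranging the last display in their proof of Theorem~8.6, although that display is not
read there as a value of $P$ or used for necessity. What we add is the observation that
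this one value decides both directions, and that it can be read directly from the matrix
if the shadow price is never eliminated.

\section{The Modified System}

We recall the model of~\cite{PatsukBerry2026}. The utility $u$ and the production function
$f$ are $C^2$, with $u'>0>u''$, $f'>0>f''$ and $f(0)=0$, and $f'$ takes every positive
value. The depreciation rate is $\delta$, with $\delta+\rho>0$. The Bank's instrument $m$
raises the return on capital by $g(m)$, where $g$ is smooth, $g(0)=0$ and
$\gamma:=g'(0)\neq0$. The Bank has a smooth objective $W(k,c,m)$, where $k$ is capital and
$c$ is consumption. With $\sigma(c):=-u'(c)/u''(c)$, the resource constraint and the
first-order conditions of the two agents are
\begin{equation}
\label{eq:system}
\begin{aligned}
\dot k&=f(k)+k\,g(m)-(n+\delta)k-c,\\
\dot c&=\sigma(c)\bigl(f'(k)+g(m)-\delta-\rho\bigr),\\
\dot\lambda&=\bigl(\rho+\delta-f'(k)-g(m)\bigr)\lambda-W_k,
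\qquad\text{where}\quad \lambda=-\frac{W_m}{k\,g'(m)} .
\end{aligned}
\end{equation}
Here $\lambda$ is the Bank's shadow price of capital. The initial values of $k$, $c$ and
$m$ are all given, so that \eqref{eq:system} is an initial value problem in three
dimensions. The system displayed in \cite[Corollary~4.5]{PatsukBerry2026} is
\eqref{eq:system} with its last line solved for $\dot m$.

\section{The Rest Point}

\subsection{Notation}

Define $k^*$ by $f'(k^*)=\delta+\rho$, and let $c^*:=f(k^*)-(n+\delta)k^*$. Concavity
gives $f(k^*)>k^*f'(k^*)$, so $c^*>0$ when $\rho\geq n$. The constants
\[
\kappa:=k^*,\qquad \eta:=-f''(k^*),\qquad \sigma:=\sigma(c^*)
\]
are positive, and we put
\[
a:=\rho-n,\qquad z:=a+\kappa\eta,\qquad
D:=\sigma-\kappa z=\sigma-\kappa(\rho-n)-\kappa^2\eta .
\]

\begin{Def}
Following~\cite{PatsukBerry2026}, an objective $W$ is \emph{admissible} if, at
$(k^*,c^*,0)$, we have $W_k=W_m=0$ and the Hessian of $W$ is negative definite.
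\end{Def}

For an admissible objective, $(k^*,c^*,0)$ is a rest point of \eqref{eq:system}, at which
$\lambda=0$. Write $x:=k-k^*$ and $y:=c-c^*$. Completing the square in $m$ shows that the
negative definite quadratic forms in $(x,y,m)$ are exactly the forms
\begin{equation}
\label{eq:form}
-\frac{1}{2B}\,(\gamma m-Ax-Ey)^2-\frac12\bigl(Cx^2+2Gxy+\Gamma y^2\bigr),
\qquad B>0,\quad C>0,\quad \Gamma>G^2/C .
\end{equation}
The second-order Taylor term of any admissible $W$ therefore has this shape. Conversely,
\eqref{eq:form} is itself an admissible objective, so all $A,E,G\in\mathbb R$ and all
$B,C>0$ occur. (Our $A,B,E$ are the $\tilde A,\tilde B,\tilde E$
of~\cite{PatsukBerry2026}.)

\subsection{Linearization}

\begin{prop}
\label{Jacobian}
For an admissible objective, $(x,y,\lambda)$ are local coordinates at the rest point, and
in these coordinates the Jacobian of \eqref{eq:system} is
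\[
J=\begin{pmatrix}
a+\kappa A & \kappa E-1 & \kappa^2B\\
\sigma(A-\eta) & \sigma E & \sigma\kappa B\\
C & G & -\kappa A
\end{pmatrix}.
\]
\end{prop}

\begin{proof}
We work to first order in $(x,y,m)$. With $v:=(\gamma m-Ax-Ey)/B$, differentiating
\eqref{eq:form} gives $W_m=-\gamma v$ and $W_k=Av-Cx-Gy$. Hence $\lambda=v/\kappa$, that
is,
\begin{equation}
\label{eq:m}
\gamma m=Ax+Ey+\kappa B\lambda .
\end{equation}
In particular $\partial\lambda/\partial m\neq0$ at the rest point, so $(x,y,\lambda)$ are
local coordinates. The product in the last line of \eqref{eq:system} has two vanishing
factors, and the three lines become
\[
\dot x=ax-y+\kappa\gamma m,\qquad
\dot y=\sigma(\gamma m-\eta x),\qquad
\dot\lambda=Cx+Gy-\kappa A\lambda .
\]
Substituting \eqref{eq:m} in the first two gives $J$.
\end{proof}

\section{Stability}

We use the principle of linearized stability in the following form
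\cite[Chapter~13, \S1]{CoddingtonLevinson1955}. Let $\dot\xi=J\xi+R(\xi)$, with $R$
continuous and $R(\xi)=o(|\xi|)$. The origin is locally asymptotically stable if every
eigenvalue of $J$ has negative real part, and it is unstable if some eigenvalue has
positive real part. We write $P(s):=\det(sI-J)$.

\subsection{A Test at One Point}

\begin{lem}
\label{Test}
If a real monic cubic $\Pi$ has no root with positive real part, then $\Pi(t)\geq t^3$ for
every $t>0$.
\end{lem}

\begin{proof}
Being monic with no positive root, $\Pi$ is positive on $(0,\infty)$. So $\Pi(t)$ is the
product of the distances from $t$ to the three roots, and each distance is at least $t$.
\end{proof}

\subsection{The Stabilization Criterion}

\begin{thm}[Patsuk and Berry]
\label{Main}
Let $\rho\geq n$. Some admissible objective makes $(k^*,c^*,0)$ locally asymptotically
stable if and only if $D>0$. More precisely:
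\begin{enumerate}
\item[(a)] If $D\leq0$, then for every admissible objective $J$ has an eigenvalue with
positive real part.
\item[(b)] If $D>0$, then every real monic cubic $\Pi$ whose roots have negative real part
equals $P$ for some admissible objective.
\end{enumerate}
\end{thm}

\begin{proof}
By linearized stability it is enough to prove (a) and (b). Since $a\geq0$, we have
$0<\kappa\eta\leq z$.

\emph{Necessity (a).} In the matrix
\[
zI-J=\begin{pmatrix}
\kappa(\eta-A) & 1-\kappa E & -\kappa^2B\\
\sigma(\eta-A) & z-\sigma E & -\sigma\kappa B\\
-C & -G & z+\kappa A
\end{pmatrix},
\]
subtract $\sigma/\kappa$ times the first row from the second. The second row becomes
$(0,\ z-\sigma/\kappa,\ 0)$, and therefore
\begin{equation}
\label{eq:key}
P(z)=\Bigl(z-\frac{\sigma}{\kappa}\Bigr)
\Bigl[(\kappa\eta-\kappa A)(z+\kappa A)-\kappa^2BC\Bigr].
\end{equation}
A product of two real numbers is at most the square of their mean, and $BC>0$, so the
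square bracket is less than $\bigl((\kappa\eta+z)/2\bigr)^2\leq z^2$. If $D\leq0$, then
$0\leq z-\sigma/\kappa<z$, and hence
\[
P(z)\leq(z-\sigma/\kappa)\,z^2<z^3 .
\]
By Lemma~\ref{Test}, $P$ has a root with positive real part.

\emph{Sufficiency (b).} Take $A=\eta$ and $B=1/\kappa$. Expanding along the first column,
\begin{equation}
\label{eq:division}
P(s)=\begin{vmatrix}
s-z & 1-\kappa E & -\kappa\\
0 & s-\sigma E & -\sigma\\
-C & -G & s+\kappa\eta
\end{vmatrix}
=(s-z)\bigl[(s-\sigma E)(s+\kappa\eta)-\sigma G\bigr]+C(\sigma-\kappa s).
\end{equation}
Set $C:=\Pi(z)/D$, which is positive by Lemma~\ref{Test}. Since $D=\sigma-\kappa z$, the
cubic $\Pi(s)-C(\sigma-\kappa s)$ vanishes at $z$, so it equals $(s-z)Q(s)$ for a real
monic quadratic $Q$. Divide $Q$ by $s+\kappa\eta$, and define $E$ and $G$ by writing the
quotient as $s-\sigma E$ and the remainder as $-\sigma G$. Then \eqref{eq:division} reads
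$P=\Pi$, and \eqref{eq:form} with any $\Gamma>G^2/C$ is the required objective.
\end{proof}

\begin{rem}
The necessity proof in~\cite{PatsukBerry2026} starts from the strict positivity of the
coefficients of $P$. This holds when all eigenvalues have negative real part, but a
nonlinear rest point can be asymptotically stable without that, as $\dot\xi=-\xi^3$ shows.
Part (a) covers this possibility as well: when $D\leq0$ the rest point is not even Lyapunov
stable, whatever the higher-order terms of $W$ and $g$.
\end{rem}

\begin{rem}
The construction in (b) uses only $D>0$ and $\Pi(z)>0$. If $\rho<n$ and $c^*>0$, it applies
to $\Pi(s)=(s+r)^3$ for any $r>|z|$. Thus $D>0$ remains sufficient in that regime, as noted
in \cite[Remark~5.6]{PatsukBerry2026}.
\end{rem}

\begin{rem}
The point $z$ has an economic meaning. To hold consumption at $c^*$, the instrument must
cancel every movement in the marginal product of capital, so that $\gamma m=\eta x$ to
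first order. Capital then obeys $\dot x=zx$. Thus $z$ is the rate at which capital drifts
away while consumption is held still.
\end{rem}

\section{Transversality and Cycles}

Two economic conclusions that Patsuk and Berry draw, in their Theorems~6.7(a) and~8.6, now
follow at once.

\begin{cor}
Let $\rho>n$ and $D>0$. There is an admissible objective for which every trajectory
starting near $(k^*,c^*,0)$ converges to it and satisfies the two transversality conditions
\[
\lim_{t\to\infty}e^{-(\rho-n)t}u'(c)\,k=0,\qquad
\lim_{t\to\infty}e^{-(\rho-n)t}\lambda\,k=0 .
\]
\end{cor}

\begin{proof}
Take an objective from Theorem~\ref{Main}(b). Along a trajectory converging to the rest
point, $u'(c)k$ and $\lambda k$ have finite limits, while $e^{-(\rho-n)t}\to0$.
\end{proof}

\begin{cor}
Let $\rho\geq n$ and $D>0$. For any $r,\omega>0$ and $\mu<0$, some admissible objective
gives $J$ the eigenvalues $-r$ and $\mu\pm i\omega$. The period and the damping of the
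linearized cycles can therefore be prescribed freely.
\end{cor}

\begin{proof}
Apply Theorem~\ref{Main}(b) to $\Pi(s)=(s+r)\bigl((s-\mu)^2+\omega^2\bigr)$.
\end{proof}

\section{Conclusion}

We have proved the Patsuk--Berry criterion directly from the first-order conditions, for
every transmission channel $g$ and including the boundary cases $\rho=n$ and $D=0$
(Theorem~\ref{Main}). Keeping the shadow price as a coordinate makes the Jacobian affine in
the parameters $A,B,C,E,G$ (Proposition~\ref{Jacobian}), and $D$ then appears as a factor
of the single determinant \eqref{eq:key}. We have not revisited their separate results on
bifurcations, or on objectives that ignore consumption. It would be interesting to know
whether evaluation at the zeros of the household system also decides stabilizability when
there are several capital goods, a setting they leave open.

\end{document}
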